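\documentclass{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\B}{\mathbb B}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{{\mathcal F_1}}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\pair}[1]{\left\langle #1\right\rangle}

\title{A short proof of Monte-Carlo rates for two-layer networks\\
with values in a Banach space}
\author{Claude}
\date{Autonomous unpublished manuscript}

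\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Korolev's direct approximation theorem for
two-layer networks between Banach spaces, where the activation is the positive
part in a Riesz space. The activation maps the unit ball into a box whose side
lengths add up to at most $2$, so it suffices to estimate scalar sample means,
one coordinate at a time. The original statement needs two corrections. As in
the original proof, the network in the pointwise estimate must depend on the
point, and the constant in the $L^p$ estimate must grow like $\sqrt p$. We show
by an example that both corrections are necessary. We recover the original
constant for all widths when $p\le16$, and for all sufficiently large widths
when $p$ is any finite exponent.
\end{abstract}

\tableofcontents

\section{Introduction}

A two-layer network with $n$ neurons, acting from a Banach space $\X$ to a Banach
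space $\Y$ with a lattice order, is a map
\begin{equation}\label{eq:network}
  f_n(x)=\sum_{i=1}^n\alpha_i(K_ix)_+,\qquad x\in\X,
\end{equation}
where $\alpha_i\in\R$, the operators $K_i\colon\X\to\Y$ are linear and bounded,
and $y_+=y\vee0$. Replacing the sum by an integral against a finite signed
measure gives the variation norm space $\F$.

The standard way of returning from the integral to a finite sum is to draw
neurons at random. This idea is due to Maurey~\cite{pisier}, and
Barron~\cite{barron} used it to obtain the rate $O(1/\sqrt n)$ for scalar-valued
networks. It works in every Banach space of type~$2$, see~\cite{siegelxu}.
Recent operator-valued versions include those of Yang and Shi~\cite{yangshi} for
Hilbert spaces and of Liu and Shen~\cite{liushen} for output spaces of
non-trivial type.

Networks of the form~\eqref{eq:network} were studied by Korolev~\cite{korolev},
whose main approximation result~\cite[Thm.~3.24]{korolev} is the rate
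$O(1/\sqrt n)$ in a weak-* metric $d_*$ on $\Y$. This metric is a weighted
$\ell^1$ distance, so the results based on type do not apply directly. The proof
in~\cite{korolev} estimates the mean and the variance of the error and then
applies Chebyshev's inequality. It also draws on the duality between nuclear and
bounded operators, the existence of an optimal representing measure, and the
weak-* density of finite-rank operators. Our aim is to prove the theorem
without these ingredients. We keep Maurey's sampling, and combine it with just
two textbook facts: the Riesz decomposition property and Hoeffding's lemma.

Some care is needed with the statement. Read literally,
\cite[Thm.~3.24]{korolev} provides, for every $c>2\sqrt2$, a network with
$d_*(f(x),f_n(x))\le c\norm f_\F\norm x/\sqrt n$ for all $x$ at once, as well as
an $L^p$ estimate with the same $c$ for all $p<\infty$. Neither assertion is true
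in this generality, so we do not prove the literal statement. The argument
in~\cite{korolev} fixes $x$ before choosing the network, and we do the same.

Section~\ref{sec:riesz} contains the one fact about the activation that we need.
The theorem is proved in Section~\ref{sec:approx}, and the counterexample to the
literal statement is given in Section~\ref{sec:examples}.

\paragraph{Main contributions.}
\begin{itemize}
\item Under the hypotheses of~\cite{korolev}, we obtain the pointwise and the
  $L^p$ estimates from one calculation and for one network, with finite-rank
  operators, rational coefficients and the constant
  $\max\{2\sqrt2,\sqrt{p/2}\}$;
\item we show that, for every $p$, any positive constant will do once $n$ is
  large enough;
\item we show that the order $\sqrt p$ is optimal for estimates valid for all
  $n$, and that the pointwise estimate cannot be made uniform.
\end{itemize}

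\paragraph{Notation.}
All spaces are real. We write $\B$ for the closed unit ball of the space of
bounded linear operators $\X\to\Y$. Coordinates of elements of $\Y$ are written
as superscripts. The norm of the Bochner space $L^p_\mu(\X;(\Y,d_*))$ is denoted
by $\norm\cdot_{L^p_\mu}$, and so is the usual norm of a non-negative function.

\section{The positive part in the weak-* metric}\label{sec:riesz}

We work in the setting of~\cite{korolev}. The space $\Y$ is the dual of a Banach
space with a normalised Schauder basis $\{\eta_j\}$, and
\[
  y^j:=2^{-j}\pair{\eta_j,y},\qquad
  \norm y_*:=\sum_j\abs{y^j},\qquad d_*(y,z):=\norm{y-z}_*.
\]
It is also a Riesz space, with the usual notation $y_-=(-y)_+$ and
$\abs y=y_++y_-$. The order and the metric are linked only by the assumption
\begin{equation}\label{eq:lip}
  \norm{y_+-z_+}_*\le\norm{y-z}_*,\qquad y,z\in\Y.
\end{equation}
Let $e_k\in\Y$ be the coefficient functionals of the basis, scaled so that
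$e_k^j=\delta_{jk}$, and let $Q_my:=\sum_{k\le m}y^ke_k$. Since
$\abs{y^j}\le2^{-j}\norm y$, assumption~\eqref{eq:lip} gives
\begin{equation}\label{eq:tail}
  \norm{y_+}_*\le\norm y,\qquad \norm{y_+-(Q_my)_+}_*\le2^{-m}\norm y.
\end{equation}

We recall the Riesz decomposition property~\cite[Ch.~1]{ab}: in any Riesz space,
two equal finite sums $\sum_iu_i=\sum_jv_j$ of positive elements have a common
refinement. That is, there are $h_{ij}\ge0$ with $u_i=\sum_jh_{ij}$ and
$v_j=\sum_ih_{ij}$.

\begin{lemma}[The activation takes values in a box]\label{lem:box}
Let $\ell_j:=\sup\{\abs{(y_+-z_+)^j}:\norm y,\norm z\le1\}$. Then
$\sum_j\ell_j\le2$.
\end{lemma}

If the order is coordinatewise, as in sequence spaces with the standard basis,
there is nothing to prove, since $0\le(y_+)^j\le2^{-j}\norm y$. The following
argument covers all orders satisfying~\eqref{eq:lip}.

\begin{proof}
Let $z=se_k$ with $s=\pm1$, and let $0\le h\le z_+$. The vectors $z_+-h$ and
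$z_--h$ differ by $z$. Since $h\wedge z_-=0$, their positive parts are $z_+-h$
and $z_-$, which differ by $z-h$. By~\eqref{eq:lip},
\[
  1\ge\norm{z-h}_*=\abs{1-sh^k}+\big(\norm h_*-\abs{h^k}\big).
\]
This forces $sh^k\ge0$, and therefore
\begin{equation}\label{eq:linear}
  \norm h_*\le2sh^k\qquad\text{whenever }0\le h\le(se_k)_+.
\end{equation}
The right-hand side is linear in $h$, so these bounds can be added up.

Put $u:=\sum_{k\le m}\sum_{s=\pm1}2^{-k}(se_k)_+=\sum_{k\le m}2^{-k}\abs{e_k}$
and take any $v_j,w_j\in[0,u]$, $j=1,\dots,J$. Let $u=\sum_ih_i$ be a common
refinement of the double sum defining $u$ and of all the decompositions
$u=v_j+(u-v_j)$ and $u=w_j+(u-w_j)$. Each $v_j$ and each $w_j$ is a sum of some
of the $h_i$. Applying~\eqref{eq:linear} to the pieces of each term
$2^{-k}(se_k)_+$, we get
\[
  \sum_{j\le J}\abs{(v_j-w_j)^j}\le\sum_i\norm{h_i}_*
  \le2\sum_{k\le m}2^{-k}\big((e_k)_+-(e_k)_-\big)^k\le2.
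\]
If $\norm{y_j},\norm{z_j}\le1$, we may take $v_j=(Q_my_j)_+$ and
$w_j=(Q_mz_j)_+$. Now let $m\to\infty$ using~\eqref{eq:tail}, take the supremum
over $y_j,z_j$, and let $J\to\infty$.
\end{proof}

\begin{remark}
It is well known that the geometry of $\ell^1$ leaves little freedom for a
lattice order; see Abramovich and Wojtaszczyk~\cite{aw} for the isomorphic
theory and Bernau and Lacey~\cite{bl} for the isometric one.
Lemma~\ref{lem:box} is an elementary instance of this phenomenon.
\end{remark}

\section{Variation norm spaces}

\subsection{Definitions}

Let $\X$ be any Banach space; the predual and the basis assumed
in~\cite{korolev} will not be needed. We give $\B$ the weak-* topology, that is,
the coarsest one in which all maps $K\mapsto(Kx)^j$ are continuous. The space of
finite signed Radon measures on $\B$ is denoted by $\M(\B)$, and the total
variation norm by $\norm\cdot_\M$.

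\begin{definition}[$\F$ functions~\cite{korolev}]
A function $f\colon\X\to\Y$ belongs to $\F(\X;\Y)$ if, for some $a\in\M(\B)$,
\begin{equation}\label{eq:rep}
  f(x)=\int_\B(Kx)_+\,da(K),\qquad x\in\X,
\end{equation}
the integral being taken coordinatewise. The infimum of $\norm a_\M$ over all
such $a$ is denoted by $\norm f_\F$.
\end{definition}

By~\eqref{eq:tail}, we have $\norm{f(x)}_*\le\norm f_\F\norm x$.

Measures on $\X$ are understood to be Borel and concentrated on a separable
subspace $\X_0$. This holds for all Radon measures. It is automatic if $\X$ is
separable, which is implicit in~\cite{korolev}, where $\B$ is treated as a metric
space. We write $m_p(\mu):=\int\norm x^p\,d\mu(x)$. By~\eqref{eq:lip} and the
bound $\abs{(Kx)^j}\le2^{-j}\norm x$, the map $(K,x)\mapsto(Kx)_+\in(\Y,d_*)$ is
continuous in $K$ and Lipschitz in $x$. Hence it is jointly measurable on
$\B\times\X_0$.

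\subsection{Approximation theorems}\label{sec:approx}

Hoeffding's lemma~\cite{hoeffding} states that a random variable $\xi$ with
values in an interval of length $b$ satisfies
$\E\,\ee^{\lambda(\xi-\E\xi)}\le\ee^{\lambda^2b^2/8}$ for all $\lambda\in\R$.
With it, Maurey's argument in a box becomes a scalar calculation.

\begin{lemma}[Sampling in a box]\label{lem:sampling}
Let $\nu$ be a finite measure on $\X_0$ and let $\varphi\colon\B\times\X_0\to\Y$
have measurable coordinates. Suppose that the numbers $\varphi(K,x)^j$,
$K\in\B$, lie in an interval of length $b_j(x)<\infty$, where $b_j$ is
measurable. Then for all $a\in\M(\B)$, $n\ge2$ and $1\le q<\infty$ there are
$\alpha_i\in\R$ and $K_i\in\B$ such that
\[
  \bigg\|\int_\B\varphi(K,\cdot)\,da(K)-\sum_{i=1}^n\alpha_i\varphi(K_i,\cdot)
  \bigg\|_{L^q_\nu}
  \le\frac{\gamma_q\norm a_\M}{2\sqrt{n-1}}\,\bigg\|\sum_jb_j\bigg\|_{L^q_\nu},
  \qquad\gamma_q:=2^{1/q}\sqrt{q/\ee}.
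\]
\end{lemma}

\begin{proof}
We may assume that $\norm a_\M=1$. Divide the positive and negative parts $a_\pm$
into $\lceil(n-1)\norm{a_\pm}_\M\rceil$ equal summands each. There are at most
$n$ summands in total, each of mass at most $1/(n-1)$. Thus
$a=\sum_{i=1}^n\alpha_i\rho_i$, with probability measures $\rho_i$ and
$\sum_i\alpha_i^2\le1/(n-1)$. Draw $K_i\sim\rho_i$ independently, and let $D(x)$
be the difference to be estimated.

Fix $x$ and $j$, and put $s:=b_j(x)/(2\sqrt{n-1})$. Hoeffding's lemma and
independence give $\E\,\ee^{\lambda D(x)^j}\le\ee^{\lambda^2s^2/2}$. If $s>0$,
substitute $t=\sqrt q\,D(x)^j/s$ into the inequality
$\abs t^q\le(q/\ee)^q(\ee^t+\ee^{-t})$ and take expectations. The result is
\[
  \big(\E\abs{D(x)^j}^q\big)^{1/q}\le\gamma_qs,
\]
which is also true if $s=0$. Summing over $j$ by Minkowski's inequality,
\[
  \big(\E\norm{D(x)}_*^q\big)^{1/q}\le\frac{\gamma_q}{2\sqrt{n-1}}\sum_jb_j(x).
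\]
Integrate the $q$-th power against $\nu$, and choose an outcome for which
$\norm D_{L^q_\nu}^q$ does not exceed its mean.
\end{proof}

\begin{theorem}[Direct approximation]\label{thm:direct}
Assume~\eqref{eq:lip}. Let $f\in\F(\X;\Y)$, $x_0\in\X$ and $1\le p<\infty$, and
let $\mu$ be a probability measure on $\X$ with $m_p(\mu)<\infty$. Put
$c:=\max\{2\sqrt2,\sqrt{p/2}\}$. Then for every $n\ge1$ there is a
network~\eqref{eq:network}, with rational $\alpha_i$ and finite-rank $K_i$ of
norm at most $1$, such that
\begin{enumerate}[(i)]
\item $\displaystyle d_*(f(x_0),f_n(x_0))\le\frac{c\norm f_\F\norm{x_0}}{\sqrt n}$;
\item $\displaystyle\norm{f-f_n}_{L^p_\mu}\le
  \frac{c\norm f_\F\,m_p(\mu)^{1/p}}{\sqrt n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $n\le8$ or $f=0$, the zero network will do. Otherwise let $q:=\max\{p,16\}$,
so that $c=\sqrt{q/2}$. Define the relative error and a measure of mass at most
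$2$ by
\[
  R(x):=\frac{\norm{f(x)-f_n(x)}_*}{\norm x},\qquad
  \nu:=\delta_{x_0}+\frac{\norm x^p}{m_p(\mu)}\,\mu,
\]
with the convention $0/0=0$. Both claims follow from
\begin{equation}\label{eq:goal}
  \norm R_{L^q_\nu}<c\norm f_\F/\sqrt n.
\end{equation}
Indeed, the first summand of $\nu$ gives (i). The second has mass at most $1$,
so it gives (ii) by H\"older's inequality.

Let $a$ represent $f$. Apply Lemma~\ref{lem:sampling} to
$\varphi(K,x)=(Kx)_+/\norm x$, with $b_j=\ell_j$ from Lemma~\ref{lem:box}. As
$n\ge9$ and $q\ge16$, we obtain a network with
\[
  \norm R_{L^q_\nu}\le\frac{2^{1/q}\gamma_q\norm a_\M}{\sqrt{n-1}}
  \le\theta\,\frac{c\norm a_\M}{\sqrt n},\qquad
  \theta:=\frac{3\cdot2^{1/8}}{2\sqrt\ee}<1.
\]
This is~\eqref{eq:goal} if $\norm a_\M$ was chosen close enough to $\norm f_\F$.

Finally, replace $K_i$ by the finite-rank operator $Q_mK_i/\norm{Q_m}\in\B$ and
$\alpha_i$ by $\alpha_i\norm{Q_m}$. By positive homogeneity and~\eqref{eq:tail},
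this changes $R$ by at most $2^{-m}\sum_i\abs{\alpha_i}$ at every point. Moving a
coefficient by $\delta$ then changes $R$ by at most $\abs\delta$. The strict
inequality~\eqref{eq:goal} therefore survives if we take $m$ large and round the
coefficients to nearby rationals.
\end{proof}

This completes the proof of the main result. If $n$ is large, the dependence of
the constant on $p$ can be removed. For this we use Makovoz's idea~\cite{makovoz}
of grouping similar neurons before sampling.

\begin{prop}[Wide networks]\label{prop:wide}
Fix $f$, $x_0$, $p$ and $\mu$ as in Theorem~\ref{thm:direct}. For every $c>0$, the
conclusion of the theorem holds with the constant $c$ for all sufficiently
large~$n$.
\end{prop}

\begin{proof}
Let $\nu:=\delta_{x_0}+\mu$, and let $x_1,x_2,\dots$ be dense in a subspace $\X_0$
carrying $\nu$. Bounded subsets of $\Y$ are totally bounded in $d_*$. Hence $\B$
can be partitioned into finitely many non-empty Borel sets, on each of which
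$Kx_1,\dots,Kx_N$ vary by at most $1/N$ in $d_*$. Pick an operator in each set,
and let $T_N(K)$ be the one picked in the set containing $K$. The functions
\[
  \omega_N(x):=\sup_{K\in\B}\norm{Kx-T_N(K)x}_*
\]
are $2$-Lipschitz and tend to zero at $x_1,x_2,\dots$, hence everywhere on $\X_0$.

Let $a$ represent $f$. Then $g(x):=\int(T_N(K)x)_+\,da(K)$ is a network with some
finite number $k$ of neurons. Approximate $f-g$ by Lemma~\ref{lem:sampling},
with $n-k$ samples, $q=p$ and
\[
  \varphi(K,x)=(Kx)_+-(T_N(K)x)_+,\qquad
  b_j(x)=2\min\{\ell_j\norm x,\omega_N(x)\}.
\]
By Lemma~\ref{lem:box} and dominated convergence,
$\|\sum_jb_j\|_{L^p_\nu}\to0$ as $N\to\infty$. Each sample adds at most one neuron
to those of $g$. So for any $\varepsilon>0$ we can fix $N$ and obtain, for all
$n\ge k+2$, a network with $n$ neurons such that
$\norm{f-f_n}_{L^p_\nu}\le\varepsilon/\sqrt{n-k-1}$. We pass to finite-rank
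operators and rational coefficients as before. Since $\varepsilon$ is arbitrary,
this proves the claim; the cases where a right-hand side in (i) or (ii) vanishes
are trivial.
\end{proof}

\subsection{Examples}\label{sec:examples}

We now show that the two changes to the statement of~\cite[Thm.~3.24]{korolev}
cannot be avoided. The choice of a vertex in the following proof is a classical
device in the theory of widths, see~\cite[Ch.~VI]{pinkus}.

\begin{prop}\label{prop:lower}
Let $\X=\R^{2n}$ with the maximum norm, let $\Y=\R$, so that
$\norm y_*=\abs y/2$, and let $f(x)=\sum_{j=1}^{2n}(x_j)_+$. For every network
$f_n$ with $n$ neurons,
\begin{enumerate}[(i)]
\item there is $x\ne0$ with $d_*(f(x),f_n(x))\ge\frac18\norm f_\F\norm x$;
\item if $\mu$ is uniform on $[-3,3]^{2n}$ and $p\ge2n$, then
  $\norm{f-f_n}_{L^p_\mu}\ge\frac1{144}\norm f_\F\,m_p(\mu)^{1/p}$.
\end{enumerate}
\end{prop}

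\begin{proof}
Clearly $\norm f_\F\le2n$. The space $V:=\bigcap_i\ker K_i$ has dimension at least
$n$. A vertex $v$ of the polytope $V\cap[-2,2]^{2n}$ has at least $n$ coordinates
equal to $\pm2$. Otherwise $V$ would contain a non-zero vector supported on the
remaining coordinates, and $v$ could be moved both ways along it. Since
$f_n(x\pm v)=f_n(x)$, the error $r:=f-f_n$ satisfies
\begin{equation}\label{eq:second}
  r(x+v)+r(x-v)-2r(x)=\sum_j(\abs{v_j}-\abs{x_j})_+.
\end{equation}
At $x=0$ this gives $r(v)+r(-v)\ge2n$. As $\norm v=2$, claim (i) holds at $v$ or
at $-v$.

On the cube $[-1,1]^{2n}$, which has measure $3^{-2n}$, the right-hand side
of~\eqref{eq:second} is at least $n$. The translates of this cube by $\pm v$ lie
in $[-3,3]^{2n}$. Taking $L^p$ norms over the smaller cube, we find
$4\norm r_{L^p_\mu}\ge3^{-2n/p}\,n/2\ge n/6$. Since $m_p(\mu)^{1/p}\le3$, claim
(ii) follows.
\end{proof}

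Thus the estimate in Theorem~\ref{thm:direct}(i) cannot hold for all points at
once if $\sqrt n>8c$. Taking $n=\lfloor p/2\rfloor$, we also see that any constant
in Theorem~\ref{thm:direct}(ii) that depends only on $p\ge2$ is at least
$\sqrt{\lfloor p/2\rfloor}/144$.

\begin{example}[A fixed function in infinite dimensions]
Let $\X=\ell^4$ and $\Y=\ell^2$, with the standard basis and order. Let $f(x)$
have first entry $\sum_jj^{-9/8}(x_j)_+$ and all other entries zero. Then
$f\in\F(\X;\Y)$. Given a network $f_n$, choose $v$ as above, supported on the
first $2n$ coordinates and such that the first entries of all $K_iv$ vanish. The
first entries of $f(v)$ and $f(-v)$ add up to at least $(2n)^{-1/8}$, while
$\norm v\le2(2n)^{1/4}$. Hence
\[
  \sup_{\norm x\le1}d_*(f(x),f_n(x))\ge\tfrac18(2n)^{-3/8}.
\]
A uniform Monte-Carlo rate therefore fails even if the constant may depend on
$\X$, $\Y$ and $f$.
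\end{example}

\begin{example}[An order that is not coordinatewise]
The variance estimate in~\cite{korolev} uses the inequality
$\abs{\pair{\eta_j,y_+}}\le\abs{\pair{\eta_j,y}}$. It would make
Lemma~\ref{lem:box} immediate, but it does not follow from~\eqref{eq:lip}. Take
$\Y=\R^2$ with the usual order and the norm $\max\{\abs{s+t},2\abs{s-t}\}$, and
let $\eta_1(s,t)=s+t$ and $\eta_2(s,t)=2(s-t)$. Then
$\norm{(s,t)}_*=\max\{\abs s,\abs t\}$, so~\eqref{eq:lip} holds. However, for
$y=(1,-1)$ we have $\pair{\eta_1,y}=0$ and $\pair{\eta_1,y_+}=1$.
\end{example}

\section{Summary and conclusions}

The Lipschitz assumption on the positive part confines the outputs of all neurons
to a box with summable sides. The direct approximation theorem then follows from
a scalar moment bound and the triangle inequality, and truncating the output
gives finite-rank operators. Neither the theory of nuclear operators nor any
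vector-valued type inequality is required. The resulting statement differs from
the one printed in~\cite{korolev} in two respects, the dependence of the network
on the point and the growth of the constant with $p$, and
Proposition~\ref{prop:lower} shows that both are necessary.

\begin{thebibliography}{99}

\bibitem{pisier}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~V, \'Ecole
Polytechnique, 1981.

\bibitem{barron}
A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal
function. \emph{IEEE Trans. Inform. Theory} 39 (1993), 930--945.

\bibitem{siegelxu}
J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy,
and $n$-widths of shallow neural networks. arXiv:2101.12365.

\bibitem{yangshi}
J.-Q. Yang and L.~Shi. Variation spaces for encoder--decoder neural operators:
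approximation and generalization. arXiv:2606.01244, 2026.

\bibitem{liushen}
R.~Liu and J.~Shen. Uniform approximation for operator learning on compact sets.
arXiv:2610.11709, 2026.

\bibitem{korolev}
Y.~Korolev. Two-layer neural networks with values in a Banach space.
\emph{SIAM J. Math. Anal.} 54 (2022), 6358--6389. arXiv:2105.02095. Numbering
refers to the arXiv version.

\bibitem{ab}
C.~D. Aliprantis and O.~Burkinshaw. \emph{Positive Operators}. Springer, 2006.

\bibitem{aw}
Yu.~A. Abramovich and P.~Wojtaszczyk. The uniqueness of order in the spaces
$L_p[0,1]$ and $l_p$. \emph{Math. Notes} 18 (1975), 775--781.

\bibitem{bl}
S.~J. Bernau and H.~E. Lacey. Bicontractive projections and reordering of
$L_p$-spaces. \emph{Pacific J. Math.} 69 (1977), 291--302.

\bibitem{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

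\bibitem{makovoz}
Y.~Makovoz. Random approximants and neural networks.
\emph{J. Approx. Theory} 85 (1996), 98--109.

\bibitem{pinkus}
A.~Pinkus. \emph{$n$-Widths in Approximation Theory}. Springer, 1985.

\end{thebibliography}
\end{document}
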